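# Query Complexity of Learning Simple Deterministic Languages from a Representative Sample

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We determine how many membership queries are needed to learn a simple deterministic language from a representative sample of total length $m$. The answer is $\Theta(m^4)$. The upper bound is attained by a deterministic polynomial time algorithm whose only input is the sample. The lower bound holds for randomized learners with unlimited time, even if the target has only $O(\log m)$ nonterminals. We also show that $\Omega(m^3/\log^3 m)$ queries remain necessary when equivalence queries with arbitrary context-free hypotheses are allowed.

***key words:*** *learning via queries, simple deterministic languages, representative sample, query complexity*

## 1. Introduction

A representative sample is a finite set of positive examples whose derivations use every rule of a grammar. Angluin [1] introduced such samples for finite automata and showed that, together with membership queries, they suffice to learn regular languages in polynomial time. Ishizaka [4] gave a learner for simple deterministic languages which uses membership queries and equivalence queries with context-free hypotheses. Tajima, Tomita and Wakatsuki [8] used a representative sample to keep the hypotheses simple deterministic. Later, with Terada [9], they removed the equivalence queries. These works on simple deterministic languages establish polynomial bounds. To our knowledge, the optimal number of queries has not been studied.

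In [8], the length of the sample words is treated as a separate parameter, because a small grammar may generate only exponentially long words. This explains why the learner needs time to read the sample. It does not tell whether a long sample also forces the learner to *ask* many questions.

We show that it does, and we find the exact order. For a sample of total length $m$, $\Theta(m^4)$ membership queries are necessary and sufficient. For comparison, the observation table of [8] can have order $m^4$ entries before the first counterexample arrives. Our results show that this cost is unavoidable without equivalence queries, and that all of the remaining work fits within the same order. We also show that equivalence queries, even those of [4], save at most a factor $O(m\log^3 m)$ in the worst case.

Our algorithm tests nonterminals by Ishizaka's shortest-suffix method and traces errors back through a derivation as in [4]. Following [9], it finds test words by comparing its own candidates. The analysis uses the prime normal form of Bastien et al. [3], and the lower bounds use an adversary argument of Angluin [2]. The new ingredients are a bound of $O(m)$ on the length of all necessary test words, a refinement procedure with $O(m^2)$ rounds of amortized cost $O(m^2)$, and two families of hard targets.

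## 2. Definitions

### 2.1 Basic Definitions

A grammar $G=(N,\Sigma,R,S)$ is *simple deterministic* if every rule has the form $A\to a\gamma$ with $a\in\Sigma$ and $\gamma\in N^*$, and there is at most one rule for each pair $(A,a)$. It is in *2-standard form* if $|\gamma|\le2$ in every rule. We assume that every nonterminal generates some word. The language generated from $\alpha\in N^*$ is $L_G(\alpha)$. In algebraic formulas we write it simply as $\alpha$. The string of nonterminals left at a stage of a leftmost derivation is called the *stack*.

For a language $K$, let $x^{-1}K=\{y\mid xy\in K\}$. For a word $z$, let $z_{\le d}$ be its prefix of length $d$ and $z_{>d}$ the rest.

A *code* is a nonempty language in which no word is a proper prefix of another. Every $L_G(\alpha)$ is a code. The *norm* $\|K\|$ is the length of a shortest word of $K$. A code other than $\{\varepsilon\}$ is a *prime* if it is not a product of two codes other than $\{\varepsilon\}$.

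**Definition 1:** The *excess* of a rule $A\to a\gamma$ is $1+\|\gamma\|-\|A\|$. The sum of the excesses of all rules of $G$ is $E(G)$. □

Excesses are nonnegative. Along a derivation of $w$ from $\alpha$, they add up to $|w|-\|\alpha\|$.

We identify a language with its characteristic series in $\mathbb Q\langle\langle\Sigma\rangle\rangle$. For codes, concatenation agrees with the product of series. Let $\operatorname{ord}f$ be the least length of a word with nonzero coefficient in $f$, with $\operatorname{ord}0=\infty$.

The free algebra $\mathbb Q\langle\Sigma\rangle$ embeds in a skew field $\mathbb D$ (Malcev–Neumann [7]). If $f_k$ is the homogeneous part of $f$ of degree $k$, then $f\mapsto\sum_k f_k\tau^k$ embeds the series in the skew field $\mathbb D((\tau))$ and preserves $\operatorname{ord}$. Thus we may cancel and invert codes, and $\operatorname{ord}(fg)=\operatorname{ord}f+\operatorname{ord}g$.

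### 2.2 A Representative Sample

**Definition 2:** A finite set $Q\subseteq L(G)$ is a *representative sample* of $G$ if each rule of $G$ is used in the derivation of some word of $Q$. It is a representative sample of a language $L$ if this holds for some simple deterministic grammar of $L$. Its *total length* is $m=\sum_{w\in Q}|w|$. □

In [8] the grammar must be in 2-standard form. Our upper bound does not need this restriction, and our lower bounds respect it.

## 3. Settings of Queries

The learner receives a representative sample $Q$ of the target $L$ and must output a grammar for $L$.

(1) A *membership query* asks whether a given word is in $L$.

(2) An *extended equivalence query* presents any context-free grammar $H$. The reply is "yes" if $L(H)=L$. Otherwise it is a word of the symmetric difference, chosen by the teacher with no restriction on its length.

The equivalence queries of [8] are the special case of (2) in which $H$ is simple deterministic.

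## 4. The Main Results

**Theorem 3:** There is a deterministic algorithm which, given a representative sample of total length $m$, outputs a simple deterministic grammar for the target after $O(m^4)$ membership queries. Each query has length at most $5m$, and the running time is polynomial in $m$. The constant in $O(m^4)$ is independent of the grammar and the alphabet. □

In the next two theorems the learner may be randomized, has unlimited time, and must succeed with probability at least $1/2$.

**Theorem 4:** Learning from a representative sample and membership queries requires $\Omega(m^4)$ queries. This holds even if the sample is a single word over four letters and the target grammar has $O(\log m)$ nonterminals. □

**Theorem 5:** Learning from a representative sample, membership queries and extended equivalence queries requires $\Omega(m^3/\log^3m)$ queries. This holds even if the target grammar has $O(\log m)$ terminals and $O(\log^2m)$ nonterminals. □

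In particular, in the model of [8], the number of queries cannot be bounded by any polynomial in the size of the grammar alone.

## 5. Primes and Short Witnesses

The first lemma is known (see [3]). We include a short proof.

**Lemma 6:** Every code has a unique factorization into primes.

**Proof:** Existence follows by induction on the norm. Let $AB=CD$ for codes with $\|B\|\ge\|D\|$. No $y\in C$ is a proper prefix of a word of $A$, since otherwise $D=(y^{-1}A)B$ would have a larger norm than $B$. Hence every word of $C$ has a prefix in $A$, and $B=(x^{-1}C)D$ for every $x\in A$. By cancellation, $U=x^{-1}C$ does not depend on $x$, so $C=AU$. If $A$ and $C$ are primes, then $A=C$ and $B=D$. Uniqueness follows by induction. □

A *witness* for two languages is a word which belongs to exactly one of them.

**Lemma 7:** Let $G$ be simple deterministic and $L_G(\alpha)\ne L_G(\beta)$. Then there is a witness of length at most $\min\{\|\alpha\|,\|\beta\|\}+E(G)$.

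**Proof:** This is clear if the norms differ, so assume that they are equal. Let $z$ be a shortest witness, say $z\in L_G(\alpha)$. Let $\rho_k$ be the $k$-th rule in its derivation and $\alpha_k$ the stack after that rule, with $\alpha_0=\alpha$. Put
$$d_k=|z|-k-\|\alpha_k\|.$$
The excess of $\rho_k$ is $d_{k-1}-d_k$, and we must show $d_0\le E(G)$. Assume $d_0>0$, and let $h$ be least with $d_h=0$.

For $d\ge1$, the set $\Gamma_d=\{g\mid\operatorname{ord}(g-1)\ge d\}$ is a normal subgroup of the multiplicative group of $\mathbb D((\tau))$. We have $f\equiv g \pmod{\Gamma_d}$ iff $\operatorname{ord}(f-g)\ge\operatorname{ord}f+d$.

Let $k<h$. The prefix $z_{\le k}$ followed by a shortest word of $\alpha_k$ is shorter than $z$, so it is also generated by $\beta$. Hence $z_{\le k}$ can be derived from $\beta$, using rules $\rho'_1,\dots,\rho'_k$ and leaving a stack $\beta_k$. Since $\operatorname{ord}(\alpha_k-\beta_k)=|z|-k$,
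$$\alpha_k\equiv\beta_k\pmod{\Gamma_d}\iff d\le d_k .$$
In particular $\|\alpha_k\|=\|\beta_k\|$. So $\rho_k$ and $\rho'_k$ have equal excess for $1\le k<h$.

For a rule $\rho=(A\to a\gamma)$, put $g(\rho)=\gamma A^{-1}$. Then $\alpha_k=g(\rho_k)\alpha_{k-1}$ and $\beta_k=g(\rho'_k)\beta_{k-1}$. Therefore, if a step $k<h$ has positive excess, $g(\rho_k)$ and $g(\rho_k')$ are congruent modulo $\Gamma_{d_k}$ but not modulo $\Gamma_{d_k+1}$.

Form a multigraph on the rules, with an edge $\{\rho_k,\rho'_k\}$ for each such step. These steps have distinct values $d_k$. There is no cycle, not even a loop: on a cycle, the ends of the edge with least $d_k$ would be congruent modulo $\Gamma_{d_k+1}$ through the other edges.

Root the trees of this forest so that $\rho_h$ is a root. Assign to each edge its endpoint farther from the root, and assign $\rho_h$ to step $h$. Every step of positive excess has now received a different rule of the same excess. Thus $d_0\le E(G)$. □

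The next lemma uses the decomposition of Korenjak and Hopcroft [5].

**Lemma 8:** A shortest witness for $L_G(\alpha)$ and $L_G(\beta)$ can be found, or its absence detected, in time polynomial in the size of $G$, in $|\alpha|+|\beta|$ and in the largest norm of a nonterminal.

**Proof:** Fix a shortest word $y_B$ for each nonterminal $B$. For $\|A\|\ge\|B\|$, let $\gamma=y_B^{-1}A$, which is a stack or $0$, and put $x_{AB}=\operatorname{ord}(A-B\gamma)$. For all stacks $\alpha',\beta'$,
$$\operatorname{ord}(A\alpha'-B\beta')=\min\{x_{AB}+\|\alpha'\|,\ \|B\|+\operatorname{ord}(\gamma\alpha'-\beta')\}.$$
Indeed, $A\alpha'-B\beta'=(A-B\gamma)\alpha'+B(\gamma\alpha'-\beta')$, which gives "$\ge$", and gives equality when the two numbers differ. The left side never exceeds the second number, because $y_B^{-1}(A\alpha'-B\beta')=\gamma\alpha'-\beta'$.

Apply this formula repeatedly, exchanging sides when needed, while both sides are stacks of the same positive norm. The norm decreases each time, and in all other cases the order is immediate. This expresses $\operatorname{ord}(\alpha-\beta)$ as the minimum of a constant, possibly $\infty$, and polynomially many terms $x_{AB}+c$ with $c\ge0$.

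Expand in the same way the right sides of
$$x_{AB}=1+\min_{a\in\Sigma}\operatorname{ord}\bigl(a^{-1}A-a^{-1}(B\gamma)\bigr).$$
We obtain shortest path equations with positive weights. They have a unique solution in $\mathbb N\cup\{\infty\}$, computable in polynomial time. So we can compute $\operatorname{ord}(\alpha-\beta)$. If it is finite, it is polynomially bounded by Lemma 7, and we build a witness by repeatedly choosing a letter which lowers the order by one. □

A *position* is a place in a particular word of $Q$: before, between or after its letters. Positions are compared only within one word. For a position $i$, let $p_i$ be the prefix before it and let $L_i=p_i^{-1}L$. If $i$ is not final, let $a_i$ be the next letter and $P_i$ the first prime factor of $L_i$.

The *prime grammar* $G_*$ has as nonterminals the primes which occur as factors of the nonempty languages $x^{-1}L$. Whenever $a^{-1}P\neq\emptyset$, it has the rule $P\to a\gamma$, where $\gamma$ is the factorization of $a^{-1}P$. Derivations of $L$ start from the factorization of $L$.

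**Lemma 9:** $G_*$ is a finite simple deterministic grammar in which every prime generates itself. For each rule $P\to a\gamma$, there is a position $i$ with $P_i=P$ and $a_i=a$. Moreover $E(G_*)\le m-\|L\|$.

**Proof:** If $P$ is a factor of some $x^{-1}L$, we can extend $x$ by words of the preceding factors so that $P$ becomes the first factor. Hence the factors of $a^{-1}P$ are also nonterminals. By induction on word length, every prime generates itself.

Let $G$ be a grammar of which $Q$ is a representative sample. For the extended $x$, write $x^{-1}L=L_G(A\beta)$. Then $P$ is the first factor of $L_G(A)$, so $A$ has a rule with the letter $a$. That rule is used at some position $i$, and there $P_i=P$ and $a_i=a$.

Thus $G_*$ has at most $m$ rules, and all are used in deriving $Q$. It follows that $E(G_*)\le\sum_{w\in Q}(|w|-\|L\|)$. □

Lemmas 7 and 9 give an analogue of Moore's bound for automata [6]. Two different simple deterministic languages with representative samples of total lengths $m_1$ and $m_2$ have a witness shorter than $m_1+m_2$.

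## 6. The Learning Algorithm

An *interval* is a pair $o=(i,j)$ of positions with $i<j$. Let $u_o$ be the subword between them. There are at most $m^2$ intervals.

**Definition 10:** An interval $o=(i,j)$ is *complete* if $L_i=K_oL_j$ for a code $K_o$ which contains $u_o$. It is *prime* if, in addition, $K_o$ is a prime. □

The following facts are immediate from Lemma 6.

- Each nonfinal position $i$ begins exactly one prime interval. Its code is $P_i$, and it is the shortest complete interval beginning at $i$.
- An interval is complete iff it is a succession of prime intervals. Its code is then the product of their codes.
- If $(i,j)$ is complete and $i<k<j$, then $(k,j)$ is complete.
- Every interval which ends at a final position is complete.

The learner keeps a set $I$ of intervals, divided into *blocks*, with three invariants.

**(I1)** $I$ contains all complete intervals.

**(I2)** Complete intervals with the same code are in the same block.

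**(I3)** If $(i,j)\in I$ and $i<k<j$, then $(k,j)\in I$.

To *delete* $(i,j)$ means to remove all $(h,j)$ with $h\le i$. This preserves the invariants whenever $(i,j)$ is not complete. The algorithm is shown in Fig. 1.

```
Procedure learn(Q);
begin
  (step 1) initialize I and its blocks;
  repeat
    (step 2) delete intervals which lack a rule, and build H;
    (step 3) search for two intervals in one block whose
             languages in H have a witness of length <= 3m;
             if there are none then output H and stop;
    (step 4) trace the witness back;
             if an incomplete interval is found then delete it
    (step 5) else split a block;
  until (forever)
end.
```
**Fig. 1** The learning algorithm.

**(step 1) initializes the intervals**

For each position $i$, the learner finds the shortest suffix $t_i$ of the remainder of its word such that $p_it_i\in L$. An interval $(i,j)$ is *admissible* if $|t_k|>|t_j|$ for all $i\le k<j$. For an admissible interval, define
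$$\pi_{(i,j)}(z)=\min\{d\mid 0\le d\le|z|,\ p_i\,z_{\le d}\,t_j\in L\},$$
where $\min\emptyset=\infty$. Put $\pi_{(j,j)}=0$. One *evaluation* of $\pi_o(z)$ costs at most $|z|+1$ queries. Since $p_it_j\notin L$, we have $\pi_{(i,j)}\ge1$ and
$$\pi_{(i,j)}(a_iz)=1+\pi_{(i+1,j)}(z).\tag{1}$$

The next lemma extends Ishizaka's test [4].

**Lemma 11:** Let $(i,k)$ be complete with code $K$. Then it is admissible, and $d=\pi_{(i,k)}(z)$ is the length of the prefix of $z$ in $K$, or $\infty$ if there is none. If $(i,j)$ is admissible and $j>k$, then
$$\pi_{(i,j)}(z)=d+\pi_{(k,j)}(z_{>d}),\tag{2}$$
where the right side means $\infty$ when $d=\infty$.

**Proof:** For $i\le h<k$ the interval $(h,k)$ is complete, so $t_h$ has a proper suffix in $L_k$. If $|t_h|\le|t_k|$, this contradicts the choice of $t_k$. Hence $(i,k)$ is admissible.

Now let $j=k$, or let $j$ be as in the statement. Then $|t_j|\le|t_k|$, so no proper suffix of $t_j$ is in $L_k$. Therefore $yt_j\in KL_k$ iff $y=y'y''$ with $y'\in K$ and $y''t_j\in L_k$. Applying this to the prefixes $y$ of $z$ proves both assertions. □

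Note that $(i,j)$ need not be complete in (2). So a failure of (2) always shows that $(i,k)$ is not complete.

Next the learner finds, for each nonfinal $i$, the set $\Sigma_i$ of initial letters of $L_i$. It asks about all words $p_iu_os$, where $o$ is an interval and $s$ is a suffix of the word containing $i$. It records the first letter of $u_o$ whenever the answer is yes. No letter $a\in\Sigma_i$ is missed: by Lemma 9, some prime interval with code $P_i$ begins with $a$, and its subword can replace that of the prime interval at $i$.

Initially $I$ is the set of admissible intervals, and $(i,j)$ and $(i',j')$ share a block iff $\Sigma_i=\Sigma_{i'}$. The invariants hold.

**(step 2) constructs a hypothesis**

Let $o_i$ be the shortest interval of $I$ beginning at $i$. By (I1), if $o_i$ is complete, then it is prime.

Suppose that, for some $a\in\Sigma_i$, no interval in the block of $o_i$ begins with the letter $a$. Then $o_i$ is not complete, by Lemma 9 and (I2), and the learner deletes it. This is repeated as long as possible.

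The hypothesis $H$ has a nonterminal $A_i$ for each nonfinal position. Put $\beta(j,j)=\varepsilon$. For $(i,j)\in I$ with $o_i=(i,k)$, put
$$\beta(i,j)=A_i\,\beta(k,j).$$
This is well defined by (I3). If an interval of $I$ is a succession of intervals of $I$, its string $\beta$ is the concatenation of theirs.

For each $i$ and $a\in\Sigma_i$, the learner chooses $(i',j')$ in the block of $o_i$ with $a_{i'}=a$, taking $o_i$ itself if $a=a_i$. It adds the rule
$$A_i\to a\,\beta(i'+1,j').$$

Write $H(o)=L_H(\beta(o))$. By construction,
$$a_i^{-1}H(i,j)=H(i+1,j).\tag{3}$$
Hence $u_o\in H(o)$, and every nonterminal has norm at most $m$. Let $\eta_o(z)$ be the length of the prefix of $z$ in $H(o)$, or $\infty$ if there is none.

**(step 3) searches for a witness**

Using Lemma 8, and no queries, the learner looks for $o,o'$ in one block such that $H(o)$ and $H(o')$ have a witness $z$ with $|z|\le3m$.

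If there are none, it takes an interval $o$ spanning a whole word of $Q$, with $\beta(o)=A_i\beta'$. It adds a start symbol $S$, with a rule $S\to a\gamma\beta'$ for each rule $A_i\to a\gamma$, and outputs the grammar.

**(step 4) traces the witness back**

A *conflict* consists of two intervals $o,o'$ in one block and a word $z$ such that $|z|\le 3m$ and $\pi_o(z)\ne\pi_{o'}(z)$.

**Lemma 12:** From the witness of (step 3), the learner can find a conflict or an incomplete interval of $I$ with $O(m^2)$ queries.

**Proof:** Call $(o,z)$ a *fault* if $\pi_o(z)\ne\eta_o(z)$. The witness satisfies $\eta_o(z)\ne\eta_{o'}(z)$, so two evaluations give a conflict or a fault. Given a fault $(o,z)$ with $o=(i,j)$, the learner proceeds as follows.

(A) Suppose $o_i=(i,k)$ with $k<j$. If $(o_i,z)$ is a fault, continue with it. Otherwise let $d=\pi_{o_i}(z)=\eta_{o_i}(z)$. If $d$ is finite and $((k,j),z_{>d})$ is a fault, continue with that. In the remaining case the right side of (2) equals $\eta_o(z)$. Then (2) fails, and $o_i$ is not complete.

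(B) Suppose $o=o_i$. Then $z=az'$ with $a\in\Sigma_i$, since otherwise both values would be $\infty$. Let $o'=(i',j')$ be the interval chosen for $i$ and $a$. If $\pi_{o'}(z)\ne\pi_o(z)$, we have a conflict. Otherwise (1) gives
$$1+\pi_{(i'+1,j')}(z')=\pi_o(z)\ne\eta_o(z)=1+\eta_{(i'+1,j')}(z').$$
Thus $i'+1<j'$, and we continue with the fault $((i'+1,j'),z')$.

The word becomes shorter at least every second step. So there are $O(m)$ evaluations, each costing $O(m)$ queries. □

**(step 5) splits a block**

Evaluating every member of a block can cost order $m^3$ queries. The learner does so only when many pairs will be separated.

**Lemma 13:** Given a conflict with word $z$ in a block $B$, the learner can divide $B$ into at least two parts without separating members with equal $\pi_o(z)$. This takes $O(m^2+s)$ queries, where $s$ is the number of pairs separated.

**Proof:** Call $\pi_o(z)$ the *value* of $o$. If $|B|\le2m$, evaluate all members and divide $B$ by value. Otherwise evaluate $2m$ members.

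Suppose that some value $d$ occurs more than $m$ times among them. The conflict supplies a member with a value $d'\ne d$. Put $d_0=\min\{d,d'\}$, and ask the single query $p_iz_{\le d_0}t_j$ for each $(i,j)\in B$. Members of value $d_0$ answer yes, and members of larger value answer no. So all members of value $d$ give one answer, and all members of value $d'$ give the other. Let $B'$ be the set of members which give the latter answer. If $|B'|<m$, evaluate them and split off those of value $d'$. The total cost is $O(m^2)$.

Two cases remain: no value occurs more than $m$ times among the first $2m$ members, or such a value exists and $|B'|\ge m$. In both cases each member of $B$ differs in value from at least $m$ others. Evaluate all members and divide $B$ by value. This costs $O(m|B|)$ further queries, and $s\ge m|B|/2$. □

By Lemma 11, this splitting preserves (I2).

## 7. An Example Run

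Take the example of [8], $L=\{a^nb^n\mid n\ge1\}$ and $Q=\{aabb\}$, with positions $0,\dots,4$. The words $t_0,\dots,t_4$ are $aabb,\ b,\ bb,\ b,\ \varepsilon$. We find $\Sigma_0=\{a\}$, $\Sigma_1=\Sigma_2=\{a,b\}$ and $\Sigma_3=\{b\}$. The initial blocks are
$$\{(0,1),(0,4)\},\qquad\{(1,4),(2,3),(2,4)\},\qquad\{(3,4)\}.$$
One possible hypothesis is
$$A_0\to a,\qquad A_1\to aA_2A_3\mid b,\qquad A_2\to aA_2A_3\mid b,\qquad A_3\to b.$$

The word $a$ is a witness for $\beta(0,1)=A_0$ and $\beta(0,4)=A_0A_1$. Their values are $1$ and $\infty$, so the first block is split. Similarly, the word $b$ separates $(2,4)$ from the rest of its block. No witness remains, and the learner outputs these rules together with $S\to aA_1$.

## 8. The Correctness and the Complexity of the Learning Algorithm

**Lemma 14:** If the algorithm stops, its output generates $L$.

**Proof:** Write $K\approx K'$ if the two languages agree on all words of length at most $3m$. At termination, $H(o)\approx H(o')$ whenever $o$ and $o'$ share a block.

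*Claim 1: $H(o)\approx K_o$ for every complete $o$.*

We use induction on the length of the word, for all complete intervals together. Both languages are products over the prime intervals which make up $o$. So at each length it suffices to treat a prime interval $o$, beginning at a position $i$.

Neither language contains $\varepsilon$ or a word beginning outside $\Sigma_i$. Consider $az$ with $a\in\Sigma_i$. By Lemma 9, some prime interval $o'=(i',j')$ with code $K_o$ begins with $a$. By (I2), it is in the block of $o$. Using (3) and the induction hypothesis,
$$az\in H(o)\iff az\in H(o')\iff z\in H(i'+1,j')\iff z\in a^{-1}K_o.$$
If $i'+1=j'$, the last two languages are both $\{\varepsilon\}$.

*Claim 2: every $o_i$ is prime.*

Suppose that $o_i=(i,k)$, while the prime interval at $i$ is $(i,j)$ with $k<j$. Let $P=P_i$, and let $Z$ be the last prime factor of $K_{(k,j)}$. Since $H(i,j)=H(i,k)H(k,j)$, Claim 1 gives
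$$P\approx BZ$$
for a code $B$ of positive norm. As $\|P\|\le m$, we have $\|P\|=\|B\|+\|Z\|$, and so $P\ne Z$.

Some $z\in P$ has no prefix $y$ with $y^{-1}P=Z$. Otherwise the minimal such prefixes would form a code $B'\ne\{\varepsilon\}$ with $P=B'Z$, although $P$ is a prime. Choose a shortest such $z$.

In the derivation of $z$ from $P$ in $G_*$, consider the moments at which the stack is a single symbol. None of these symbols is $Z$. They are all different, since a repetition could be cut out. After the rule applied at such a moment, the symbols above the bottom of the stack generate shortest words, because changing their words creates no new one-symbol stack. Hence positive excess arises only at these moments, from different rules. By Lemma 9,
$$|z|\le\|P\|+E(G_*)\le2m.$$

Therefore $z=yy'$ with $y\in B$ and $y'\in Z$. The languages $y^{-1}P$ and $Z$ are different, and both are generated by stacks of $G_*$. By Lemma 7 they have a witness $y''$ with $|y''|\le\|Z\|+m\le|y'|+m$. Then $yy''$ is a witness for $P$ and $BZ$ of length at most $3m$. This contradiction proves Claim 2.

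By Claim 2, every interval of $I$ is a succession of prime intervals, so it is complete. If $o$ and $o'$ share a block, then $K_o\approx K_{o'}$ by Claim 1, and $K_o=K_{o'}$ by Lemmas 7 and 9. Thus replacing each $A_i$ by $P_i$ turns the rules of $A_i$ into exactly the rules of $P_i$ in $G_*$. It follows that $A_i$ generates $P_i$, and the output generates $L$. □

**Proof of Theorem 3:** (step 1) uses $O(m^4)$ queries, and (step 2) and (step 3) use none. Since there are at most $m^2$ intervals, there are at most $m^2$ deletions and at most $m^2$ splits. Every round but the last makes a deletion or a split, at a cost of $O(m^2+s)$ queries, where $s$ pairs are separated. Each pair is separated at most once, so these numbers $s$ add up to at most $m^4$. The total is $O(m^4)$.

Every query consists of a prefix of a sample word, a word of length at most $3m$, and a suffix of a sample word. Each round takes polynomial time, by Lemma 8. The output is correct by Lemma 14. □

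## 9. The Lower Bounds

The following is a probabilistic form of an argument in [2].

**Lemma 15:** Let $L_\theta$ be a random target, where all targets have the same representative sample and properly contain a language $F$. Suppose that $\Pr[z\in L_\theta]\le\delta$ for every $z\notin F$. Then a learner with at most $q$ membership queries succeeds with probability at most $(q+1)\delta$. If $F$ is not context-free, then for a suitable teacher the same bound holds with $q$ queries of both types.

**Proof:** Given $H$, the teacher returns the length-lexicographically least witness for $L(H)$ and $F$ whenever this is a valid counterexample.

Fix the random choices of the learner, and run it for at most $q$ queries with all answers given according to $F$. Every equivalence query receives a counterexample, since $F$ is not context-free. Collect the queried words and the counterexamples. If there is an output and its language is not $F$, add one witness for that language and $F$.

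We have at most $q+1$ words. With probability at least $1-(q+1)\delta$, the target agrees with $F$ on all of them. In that case the run on the target is the same, and it does not output the target. □

Below, some rules contain long terminal strings. Each such rule starts with a terminal, has no two adjacent nonterminals, and consists of a bounded number of nonterminals and of words of length $O(n)$ and period at most two.

Such a rule is put into 2-standard form as follows. Remove its pieces one at a time from the left, keeping each nonterminal with the letter before it. Generate each periodic word as its first letter followed by two nearly equal halves. At each depth of halving only two lengths and two phases occur, so $O(\log n)$ new nonterminals suffice. Each of them has a single rule, so a representative sample remains representative.

### 9.1 Membership Queries

**Proof of Theorem 4:** Choose $i,j,k,l$ independently and uniformly from $\{1,\dots,n-1\}$, and take the grammar
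$$S\to a^iXb^{n-j}c^kXd^{n-l},\qquad X\to a^{n-i}b^j\mid c^{n-k}d^l.$$
The set $F=Q=\{a^nb^nc^nd^n\}$ is a representative sample, with $m=4n$. The other three words of the language are
$$a^nb^nc^ka^{n-i}b^jd^{n-l},\qquad a^ic^{n-k}d^lb^{n-j}c^nd^n,\qquad a^ic^{n-k}d^lb^{n-j}c^ka^{n-i}b^jd^{n-l}.$$
Each determines $(i,j,k,l)$. Lemma 15 applies with $\delta=(n-1)^{-4}$. □

### 9.2 Equivalence Queries

The preceding family is learned with one equivalence query. To defeat such queries, consider $S\to aSc^s\mid bSc^{T-s}\mid e$ with an unknown $s$. The words with equally many $a$'s and $b$'s do not depend on $s$, and they form a language which is not context-free. Every other word determines $s$. We shall let $s$ range over about $n^3$ values, and add short alternative rules so that a sample of length $O(n\log n)$ is representative.

Let $n\ge4$ and $h=\lceil3\log_2n\rceil$. Choose independent uniform bits $s_1,\dots,s_h$. The *main rules* are the following, where $1\le t\le h$ and both $A_0$ and $B_0$ stand for $D_0$:
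$$\begin{aligned}
&S\to aSA_h\mid bSB_h, && D_0\to cC_0,\\
&D_t\to cC_1D'_t, && D'_t\to cD_{t-1}D_{t-1},\\
&A_t\to cC_1A'_t, && A'_t\to cD_{t-1+s_t}A_{t-1},\\
&B_t\to cC_1B'_t, && B'_t\to cD_{t-s_t}B_{t-1}.
\end{aligned}$$

For each main rule $\rho=(X\to gY_1\cdots Y_q)$, where $q\in\{1,2\}$, introduce new letters $\kappa_\rho$ and $x_0,\dots,x_q$. These are private to $\rho$, and their names depend only on $X$ and $g$. The *labels* are all the letters $x_i$, together with $c$. Put $g_{x_0}=g$, and $g_x=\varepsilon$ for every other kind of label.

For each label $x$, choose $\sigma_x$ independently and uniformly from $\{n+1,\dots,2n\}$. Define
$$\langle x,k\rangle=(xg_x)^{k-1}x,\qquad l_x=\#\langle x,\sigma_x\rangle,\qquad r_x=\langle x,4n-\sigma_x\rangle.$$
The word $l_xg_xr_x=\#\langle x,4n\rangle$ does not depend on $\sigma_x$.

Write $v=r_cl_c=cv'c$. There are two kinds of *leaf rules*. The *plain* ones are
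$$S\to e\,l_c,\qquad C_0\to v'c,\qquad C_1\to v'.$$
The others are the *shortcuts*. For each main rule $\rho$ and $1\le i\le q$, the shortcut $(\rho,i)$ is
$$Y_i\to r_{x_{i-1}}l_{x_i}.$$

Finally, the start symbol $S_0$ has the rules
$$S_0\to\kappa\,S\,r_c\#,\qquad S_0\to\kappa'\,l_c\,D_1\,r_c\#,\qquad S_0\to\kappa_\rho\,l_{x_0}\,X\,r_{x_q}\#\quad\text{(for each }\rho).$$

This grammar is simple deterministic. It has $O(\log n)$ terminals, and $O(\log^2n)$ nonterminals in 2-standard form. Let $L_\theta$ be its language, where $\theta$ consists of all the random choices.

Without shortcuts, $D_t$ generates only $v^{2^{t+1}-1}$. Likewise $A_h$ and $B_h$ generate only $v^\lambda$ and $v^{T-\lambda}$, where
$$\lambda=1+\sum_{t=1}^h2^{t+s_t},\qquad T=2+3\sum_{t=1}^h2^t.$$
The number $T$ is fixed, and $\lambda$ determines all the bits $s_t$. The words which begin with $\kappa$ and use no shortcut are
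$$\kappa\,u\,e\,(\#c^{4n})^{1+\lambda|u|_a+(T-\lambda)|u|_b}\,\#\qquad(u\in\{a,b\}^*),\tag{4}$$
where $|u|_a$ is the number of $a$'s in $u$.

Let $Q$ consist of $\kappa e\#c^{4n}\#$, of $\kappa'(\#c^{4n})^4\#$, and of the words
$$w_\rho=\kappa_\rho\,\#\langle x_0,4n\rangle\cdots\#\langle x_q,4n\rangle\,\#.$$
The first two words use all plain leaf rules. The word $w_\rho$ uses $\rho$ and its shortcuts. Hence $Q$ is a representative sample for every $\theta$, and $m=\Theta(n\log n)$.

Cut a word $z$ at every $\#$, and call the pieces *cells*. A label $x$ is *exposed* in $z$ if some cell begins or ends with $x$ but is not of the form $\langle x,k\rangle$. This property depends only on $z$.

**Lemma 16:** If three labels are exposed in $z$, then $\Pr[z\in L_\theta]\le125/n^3$.

**Proof:** Let $z\in L_\theta$, and consider a cell which begins with $x$ and exposes it. The cell has three consecutive parts:

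1. the word $\langle x,\sigma_x\rangle$, possibly shortened by one letter if $x=c$;
2. letters produced by main rules, with at most two $c$'s in a row;
3. the letters before $\#$ in the next leaf rule or in the end of the start rule.

The longest prefix of the form $\langle x,k\rangle$ cannot enter the third part, since then the whole cell would have that form. Hence $|k-\sigma_x|\le2$. Symmetrically, if the cell ends with $x$, its longest suffix $\langle x,k\rangle$ satisfies $|k-(4n-\sigma_x)|\le2$. So $z$ allows at most five values of $\sigma_x$ for each exposed label. □

**Lemma 17:** If $z\in L_\theta$ is neither in $Q$ nor of the form (4), then three labels are exposed in $z$.

**Proof:** A cell which begins and ends with different labels exposes both of them.

(A) Suppose that $z$ begins with $\kappa$ or $\kappa'$. Then it uses a shortcut. Let $(\rho,i)$ be the last one. The cell which starts inside it begins with $x_i$ and ends with $c$, so these two labels are exposed. If $(\rho,1)$ is used anywhere, then $x_0$ is exposed, because no cell begins with $x_0$. Otherwise $i=2$, and $x_1$ is exposed, because no cell begins with $x_1$.

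(B) Suppose that $z$ begins with $\kappa_\rho$, where $\rho=(X\to gY_1\cdots Y_q)$. We define indices $j<k$ and a *deviating part* of the derivation.

- If $X$ is expanded by a rule other than $\rho$, put $j=0$ and $k=q$. The deviating part is the subtree of $X$.
- Otherwise, since $z\ne w_\rho$, some child $Y_i$ is not expanded by $(\rho,i)$. Let $j+1$ and $k$ be the least and the greatest such $i$. The deviating part consists of the subtrees of $Y_{j+1},\dots,Y_k$.

In both cases, the occurrence of $l_{x_j}$ before the deviating part is not followed by $g_{x_j}x_j$, because different rules of a nonterminal begin with different letters. No rule begins with $\#$, so $x_j$ is exposed.

The deviating part is followed by $r_{x_k}$. Let $x$ be its last letter, which is a label. We claim that $x\ne x_k$. The only leaf rule ending in $x_k$ is $(\rho,k)$, which is a rule of $Y_k$.

- In the first case, $Y_q$ does not occur on the rightmost path of the deviating part. Indeed $X\ne Y_q$, only $S$ has two main rules, and neither of $A_h,B_h$ derives the other.
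- In the second case, the child $Y_k$ does not use $(\rho,k)$, and no nonterminal repeats on a rightmost path.

This proves the claim, so both $x$ and $x_k$ are exposed.

If $x\ne x_j$, we have three labels. Suppose $x=x_j$. No leaf rule ends in $x_0$, so $j=1$ and $k=2$, and $(\rho,1)$ is used at least twice. Then two cells end with $x_0$, while only one begins with it. Hence $x_0$, $x_1$ and $x_2$ are exposed. □

**Proof of Theorem 5:** Let $F$ consist of $Q$ and the words (4) with $|u|_a=|u|_b$. It does not depend on $\theta$, and it is properly contained in every $L_\theta$.

The language $F$ is not context-free. Intersecting it with $\kappa a^*b^*e\{\#,c\}^*$ and erasing $\kappa$, $e$ and $c$ gives $\{a^ib^i\#^{Ti+2}\mid i\ge0\}$.

Let $z\notin F$ belong to some target. If three labels are exposed in $z$, Lemma 16 bounds its probability. Otherwise, by Lemma 17, it has the form (4) with $|u|_a\ne|u|_b$ in every target which contains it. Then $z$ determines $\lambda$, so its probability is at most $2^{-h}\le n^{-3}$.

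Lemma 15 applies with $\delta=125/n^3$. Thus $\Omega(n^3)=\Omega(m^3/\log^3m)$ queries are necessary. □

## 10. Conclusion

We have shown that the number of membership queries needed to learn a simple deterministic language from a representative sample of total length $m$ is $\Theta(m^4)$, and that this order is attained in polynomial time. The exponent comes from the four unknown ends of two occurrences of one nonterminal.

With equivalence queries, standard or extended, the number lies between $\Omega(m^3/\log^3m)$ and $O(m^4)$. We have not determined the exact exponent in that setting.
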